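\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb S^1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Least favourable windows for censored circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a circular variable is observed only inside a random arc, its density can be estimated by a quotient whose denominator is the empirical coverage function $\hat\sigma$ of the arcs. We ask which law of the arcs makes this denominator least reliable. Among all laws covering each point with probability at least $\sigma_0$, uniformly placed arcs of equal length make $\min\hat\sigma$ stochastically smallest, for every sample size. For independent arcs with different laws, uniform arcs maximize the probability of non-covering up to a universal factor, so Shepp's condition is sufficient for arbitrary independent arcs. We also prove the one-sided Dvoretzky--Kiefer--Wolfowitz bound $(\sqrt{32/\pi}\,\lambda+C)e^{-2\lambda^2}$ for $\hat\sigma$. Its leading constant is optimal, and half-circles are asymptotically least favourable.
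\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A direction or a time of day can often be recorded only while it lies in a window of observation. In the model of Jammalamadaka \& Mangalam (2009), this window is a random arc $W$ independent of the variable of interest. Conanec (2025) estimates the density in this model by a quotient, and the problem is taken further in Conanec, Lacour \& Pham Ngoc (2025). The denominator of the quotient is the empirical version $\hat\sigma$ of the coverage function $\sigma(x)=\PP(x\in W)$. The analysis in Conanec (2025) assumes $\sigma\ge\sigma_0>0$ and keeps the denominator away from zero through Lemma~5.2 of that paper:
\begin{equation}\label{eq:source}
\PP\big(\sqrt n\,\|\hat\sigma-\sigma\|_\infty\ge\lambda\big)\le 6e^{-2\lambda^2/9}.
\end{equation}

The law of the window is otherwise unrestricted. Its position may be far from uniform, and its length may depend on its position in any way. This raises a question which we have not found in the literature: \emph{which law of the window is the worst?} It has two natural versions, one for the minimum of $\hat\sigma$ and one for the deviations of $\hat\sigma$ from $\sigma$.

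The first version is a covering problem. Stevens ('39) computed the probability that $n$ uniformly placed arcs of equal length cover the circle. Huffer \& Shepp ('87), following a conjecture of Siegel ('78), proved that the covering probability of uniformly placed arcs is Schur-convex in the lengths and convex in each of them. Related orderings appear in Huffer ('86). All these results require rotation invariance. For an infinite sequence of uniformly placed arcs, Shepp ('72) found the criterion for almost sure covering, and Kahane ('90) gave it a potential-theoretic form. Arcs with deterministic lengths and i.i.d.\ non-uniform centres were studied by Fan \& Karagulyan (2021) and Hirayama \& Karagulyan (2021). Anttila \& Myllyoja (2026) settled that case by a capacity criterion.

The second version asks for an analogue of the inequality of Dvoretzky, Kiefer \& Wolfowitz ('56), whose optimal constant is due to Massart ('90). The general bounds of Talagrand ('94) already improve \eqref{eq:source} to $C\lambda e^{-2\lambda^2}$ for $\lambda\ge1$, with an unspecified constant $C$. For uniformly placed half-circles, $\max\hat\sigma$ is the statistic of Hodges ('55) and Ajne ('68), whose law is known.

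In this work we treat both versions for arbitrary windows. We show that every random arc has a monotone rearrangement, with the same coverage function, under which $\hat\sigma$ is more likely to cross any given boundary (Theorem~\ref{th:comp}). It follows that uniformly placed arcs of equal length, a design used in the simulations of Conanec (2025), are exactly least favourable for $\min\hat\sigma$. In particular Stevens' formula is a sharp distribution-free bound (Theorem~\ref{th:stevens}). For windows with different laws the exact comparison fails, but we prove it up to a universal factor (Theorem~\ref{th:indep}). We then find the optimal leading constant in Talagrand's bound for random arcs, as a case of an inequality for one-parameter families of events (Theorems~\ref{th:path} and~\ref{th:dkw}). Finally, the limit law of the Hodges--Ajne statistic is the exact asymptotic worst case at all levels below $1/2$ (Theorem~\ref{th:ajne}).

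Section~\ref{sec:model} sets up the model and the rearrangement. The results are stated in Section~\ref{sec:results}, evaluated numerically in Section~\ref{sec:num} and proved in Section~\ref{sec:proofs}.

\section{Model and rearranged windows}\label{sec:model}

\subsection{Circular context}
We rescale the circle to $\T=\mathbb R/\mathbb Z$ and write $|\cdot|$ for its Lebesgue measure. A \emph{window} is a random closed arc $W=[L,U]$, run anticlockwise from $L$ to $U\ne L$. We represent its endpoints by real numbers with $0\le L<1$ and $L<U<L+1$. For $0<p<1$, a \emph{uniform window of length $p$} is $[S,S+p]$ with $S$ uniform on $\T$.

\subsection{The censoring model and its denominator}
Unless stated otherwise, $W_1,\dots,W_n$ are independent copies of $W$. All the windows are recorded, and the $i$-th circular observation is seen when it belongs to $W_i$. We put
\[
\sigma(x)=\PP(x\in W),\qquad N(x)=\sum_{i=1}^n\one_{\{x\in W_i\}},\qquad \hat\sigma=\frac Nn .
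\]
The following hypothesis is the one made in Conanec (2025). We use it only where indicated.

\smallskip
\noindent\textit{Assumption} (A): $\sigma\ge\sigma_0$ on $\T$, for some $\sigma_0\in(0,1)$.

\subsection{The rearranged window}
For real $x$, define
\[
a(x)=\EE\lceil x-U\rceil,\qquad b(x)=1+\EE\lfloor x-L\rfloor .
\]
Since $\one_{\{x\in W\}}$ is the number of integers in $[x-U,x-L]$, we have $\sigma=b-a$. Both functions are nondecreasing and increase by $1$ over a period. For $x<x'\le x+1$,
\begin{equation}\label{eq:ab}
b(x')-b(x)=\PP(L\in(x,x']),\qquad a(x')-a(x)=\PP(U\in[x,x')),
\end{equation}
where membership is understood modulo $1$. Let $E_x\subset\T$ be the image of $(a(x),b(x)]$, an arc of length $\sigma(x)$. With $S$ uniform on $\T$, the \emph{rearranged window} is
\[
W^*=\{x\in\T: S\in E_x\}.
\]
It has coverage function $\sigma$, and its two endpoints move in the same direction as $S$ turns. This is a monotone coupling of $L$ and $U$, of the kind used for optimal transport on the circle (see Delon, Salomon \& Sobolevski (2010)). For independent uniform $S_1,\dots,S_n$ we set
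\[
N^*(x)=\#\{i:S_i\in E_x\}.
\]

\section{Theoretical results}\label{sec:results}

\subsection{A comparison principle}

\begin{theorem}\label{th:comp}
For every law of $W$, every finite set $D\subset\T$ and every function $c:D\to\mathbb R$,
\begin{align*}
\PP(N\ge c\text{ on }D)&\ge\PP(N^*\ge c\text{ on }D),\\
\PP(N\le c\text{ on }D)&\ge\PP(N^*\le c\text{ on }D).
\end{align*}
\end{theorem}

The process $N^*$ counts uniform points in arcs. It is therefore controlled by the statistic of Kuiper ('60),
\[
\mathcal K_n=\sup_{E\text{ arc}}\Big|\frac1n\#\{i:S_i\in E\}-|E|\Big|,
\]
whose exact quantiles give distribution-free confidence bands for $\sigma$.

\begin{corollary}\label{cor:kuiper}
For every $n$ and every law of $W$, both $\sup(\hat\sigma-\sigma)$ and $\sup(\sigma-\hat\sigma)$ are stochastically smaller than $\mathcal K_n$. In particular $\PP(\sqrt n\|\hat\sigma-\sigma\|_\infty>\lambda)\le4e^{-\lambda^2/2}$ for all $\lambda>0$.
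\end{corollary}

Both statements are proved in Section~\ref{pf:comp}.

\subsection{The worst windows under Assumption (A)}
Let $N_p$ denote the function $N$ for $n$ independent uniform windows of length $p$.

\begin{theorem}\label{th:stevens}
Under Assumption (A), for all $n\ge1$ and $k\ge0$,
\[
\PP(\min N\le k)\le\PP(\min N_{\sigma_0}\le k).
\]
In particular, for $n\ge2$,
\begin{equation}\label{eq:stevens}
\PP(\hat\sigma\text{ vanishes somewhere})\le\sum_{j=1}^n(-1)^{j+1}\binom nj(1-j\sigma_0)_+^{n-1}.
\end{equation}
Uniform windows of length $\sigma_0$ satisfy (A) and give equality in both bounds.
\end{theorem}

The proof is in Section~\ref{pf:stevens}. When $W$ is rotation invariant, \eqref{eq:stevens} follows from the convexity proved by Huffer \& Shepp ('87).

The theorem gives the exact worst-case probability of $\{\min\hat\sigma<\sigma_0/2\}$, which is the exceptional event in the risk bounds of Conanec (2025). For a simple estimate, note that $N_{\sigma_0}$ attains its minimum just after one of the $n$ right endpoints. Its value $Y$ just after a given one is binomial $\mathcal B(n-1,\sigma_0)$. Markov's inequality for $2^{-Y}$ gives
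\[
\PP(\min\hat\sigma<\sigma_0/2)\le n2^{n\sigma_0/2}(1-\sigma_0/2)^{n-1}\le2ne^{-n\sigma_0/7},
\]
whereas \eqref{eq:source} gives $6e^{-n\sigma_0^2/18}$.

Now let each observation have its own window law. Uniform windows are then no longer exactly the worst. Let $W_1$ be $[0,\frac12]$ or $[\frac12,1]$ with equal probabilities, let $W_2$ be $[\frac14,\frac34]$ or $[\frac34,\frac54]$ with equal probabilities, and let $W_3$ be uniform of length $\frac14$, all three being independent. The first two leave an open quadrant uncovered, so the three windows almost surely fail to cover. In contrast, two uniform half-circles leave an arc whose length is uniform on $[0,\frac12]$. Uniform windows of lengths $\frac12,\frac12,\frac14$ thus fail to cover with probability $15/16$. The next theorem shows that the loss is always bounded.

\begin{theorem}\label{th:indep}
Let $p_1,\dots,p_n\in(0,1)$, and let $W_1,\dots,W_n$ be independent windows with $\PP(x\in W_i)\ge p_i$ for all $x$ and $i$. Let $W_1^\circ,\dots,W_n^\circ$ be independent uniform windows of lengths $p_1,\dots,p_n$. Then
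\[
\PP\Big(\bigcup_{i\le n}W_i\ne\T\Big)\le2000\;\PP\Big(\bigcup_{i\le n}W_i^\circ\ne\T\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:shepp}
Let $1>p_1\ge p_2\ge\dots>0$. The following are equivalent.
\begin{enumerate}
\item $\sum_n n^{-2}\exp(p_1+\dots+p_n)=\infty$.
\item For every sequence of independent windows with $\inf_x\PP(x\in W_i)\ge p_i$, almost surely finitely many of them cover the circle.
\end{enumerate}
\end{corollary}

The proofs are in Section~\ref{pf:indep}. The factor $2000$ is not optimized. By the example, the best factor is at least $16/15$.

\subsection{Sharp deviation inequalities}
From now on Assumption (A) is not needed. We begin with a result that does not refer to the circle.

\begin{theorem}\label{th:path}
Let $P_n$ be the empirical measure of $n$ independent observations with law $P$ on any measurable space. Let $\ell>0$, and let $A_1,\dots,A_m$ be measurable sets with $\sum_{j<m}P(A_j\triangle A_{j+1})\le\ell$. Then, for all $\lambda>0$,
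\[
\PP\Big(\sqrt n\max_j\,(P_n-P)(A_j)>\lambda\Big)\le\Big(\sqrt{\tfrac8\pi}\,\ell\lambda+C_\ell\Big)e^{-2\lambda^2},
\]
where $C_\ell$ depends only on $\ell$.
\end{theorem}

The proof is in Section~\ref{pf:path}. A window has two endpoints, which corresponds to $\ell=2$. Put $\kappa=\sqrt{32/\pi}$.

\begin{theorem}\label{th:dkw}
There is a universal constant $C$ such that, for every law of $W$, every $n\ge1$, every $\lambda>0$ and either choice of sign,
\begin{align}
\PP\big(\sqrt n\sup\pm(\hat\sigma-\sigma)>\lambda\big)&\le(\kappa\lambda+C)e^{-2\lambda^2},\label{eq:one}\\
\PP\big(\sqrt n\,\|\hat\sigma-\sigma\|_\infty>\lambda\big)&\le2(\kappa\lambda+C)e^{-2\lambda^2}.\label{eq:two}
\end{align}
In neither inequality can $\kappa$ be replaced by a smaller number, whatever the value of $C$.
\end{theorem}

We have not made $C$ explicit. For one-sided bands at a fixed level, the asymptotic worst case can be computed exactly. Ajne ('68) showed that for uniform half-circles $\PP(\sqrt n\sup(\hat\sigma-\frac12)>\lambda)$ converges to
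\[
H(\lambda)=\kappa\lambda\sum_{j\ge0}e^{-2(2j+1)^2\lambda^2}.
\]

\begin{theorem}\label{th:ajne}
If $\lambda>0$ and $H(\lambda)<1/2$, then for either choice of sign
\[
\lim_{n\to\infty}\ \sup_{\text{laws of }W}\ \PP\big(\sqrt n\sup\pm(\hat\sigma-\sigma)>\lambda\big)=H(\lambda).
\]
\end{theorem}

These two theorems are proved in Sections~\ref{pf:dkw} and~\ref{pf:ajne}.

\section{Numerical illustration}\label{sec:num}

The values below are evaluations of the preceding formulas and involve no simulation. Table~\ref{t1} gives a sample size which guarantees, under (A), that $\hat\sigma>0$ everywhere with probability at least $0.95$. On this event the quotient estimator is defined without any threshold. The last row cannot be improved.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|}
\hline
$\sigma_0$ & $0.5$ & $0.25$ & $0.1$\\
\hline
From \eqref{eq:source} & $87$ & $345$ & $2155$\\
From \eqref{eq:stevens} & $9$ & $23$ & $70$\\
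\hline
\end{tabular}
\caption{Sample size ensuring a positive denominator.}\label{t1}
\end{table}

Table~\ref{t2} gives large-sample values of $\lambda$ for which $\hat\sigma\pm\lambda/\sqrt n$ is a confidence band for every window law. In the last two rows the error probability is split equally between the two sides. The last row is the best possible under this splitting. We do not determine the least favourable law for the two-sided statistic at a fixed level.

\begin{table}[h]
\centering
\begin{tabular}{|l|ccc|}
\hline
Confidence level & $90\%$ & $95\%$ & $99\%$\\
\hline
From \eqref{eq:source} & $4.29$ & $4.64$ & $5.37$\\
From Kuiper's law (Corollary~\ref{cor:kuiper}) & $1.75$ & $1.86$ & $2.10$\\
From Theorem~\ref{th:ajne} & $1.51$ & $1.63$ & $1.88$\\
\hline
\end{tabular}
\caption{Half-width of the band, multiplied by $\sqrt n$.}\label{t2}
\end{table}

\section{Proofs}\label{sec:proofs}

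\subsection{Two elementary lemmas}

\begin{lemma}\label{lem:finite}
There are deterministic finite sets $D_1\subset D_2\subset\cdots$ in $\T$ such that, almost surely, the minimum of $N$ and the two extrema of $\hat\sigma-\sigma$ over $D_k$ converge to those over $\T$. The assertion about $N$ holds for windows with different laws as well.
\end{lemma}

\begin{proof}
Let the sets $D_k$ exhaust the countable set $D$ consisting of the rational points and the atoms of $L$ and $U$. The function $N$ is integer-valued and upper semicontinuous, so it attains its minimum on an open set, which meets $D$.

Almost surely, no two of the $2n$ endpoints coincide at a point outside $D$. At every $x\notin D$, the step function $N$ is then continuous from at least one side, and $\sigma$ is continuous by \eqref{eq:ab}. So $(\hat\sigma-\sigma)(x)$ is a limit of values taken on $D$.
\end{proof}

The next lemma is the classical stability of orthant orders under independent sums (see Shaked \& Shanthikumar (2007)).

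\begin{lemma}\label{lem:swap}
Let $(W_i)_{i\le n}$ and $(W_i')_{i\le n}$ be two families of independent random subsets of a finite set $D$. Put $N=\sum_i\one_{W_i}$ and $N'=\sum_i\one_{W_i'}$, and let $c:D\to\mathbb R$.
\begin{enumerate}
\item If $\PP(K\subset W_i)\ge\PP(K\subset W_i')$ for all $i$ and all nonempty $K\subset D$, then $\PP(N\ge c)\ge\PP(N'\ge c)$.
\item If $\PP(K\cap W_i\ne\emptyset)\le\PP(K\cap W_i'\ne\emptyset)$ for all $i$ and all nonempty $K\subset D$, then $\PP(N\le c)\ge\PP(N'\le c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the two families independent and replace $W_i$ by $W_i'$ one index at a time. Condition on the other $n-1$ sets, and let $N_0$ be the sum of their indicators. The event $\{N_0+\one_{W_i}\ge c\}$ is impossible if $N_0+1<c$ at some point. Otherwise it equals $\{K\subset W_i\}$ with $K=\{N_0<c\}$. No replacement increases its probability, which proves (1). Applying (1) to the complements gives (2).
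\end{proof}

\subsection{Proof of Theorem~\ref{th:comp} and Corollary~\ref{cor:kuiper}}\label{pf:comp}
We check the two hypotheses of Lemma~\ref{lem:swap}. Let $K=\{x_1<\dots<x_m\}\subset[0,1)$. Extend the sequence by $x_{j+m}=x_j+1$, and write $a_j=a(x_j)$, $b_j=b(x_j)$. The events $G_j=\{L\in(x_j,x_{j+1}]\bmod1\}$, $1\le j\le m$, form a partition, and $\PP(G_j)=b_{j+1}-b_j$.

On $G_j$, travelling anticlockwise from $L$, the first point of $K$ is $x_{j+1}$ and the last is $x_j$. So $W$ meets $K$ if and only if $x_{j+1}\in W$, and $W$ contains $K$ if and only if $x_j\in W$. The Fr\'echet bounds on the probability of an intersection give
\begin{align}
\PP(K\cap W\ne\emptyset)&\le\sum_{j=1}^m\min\{b_{j+1}-b_j,\ \sigma(x_{j+1})\},\label{eq:hit}\\
\PP(K\subset W)&\ge\sum_{j=1}^m\big(b_{j+1}-b_j+\sigma(x_j)-1\big)_+.\label{eq:contain}
\end{align}

For $W^*$, represent $S$ as a uniform variable on $(b_1,b_{m+1}]$. If $S\in(b_j,b_{j+1}]$, then $a_k<S\le b_k$ holds exactly when $k\ge j+1$ and $a_k<S$. As $(a_k)$ is nondecreasing, $W^*$ meets $K$ if and only if $S>a_{j+1}$, and contains $K$ if and only if $S>a_{j+m}=a_j+1$. Since $a_j+1\ge b_j$, the corresponding subsets of $(b_j,b_{j+1}]$ have as lengths the $j$-th terms of \eqref{eq:hit} and \eqref{eq:contain}. Thus $W^*$ attains both bounds, and the theorem follows.

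For the corollary, take $c=n\sigma\pm ny$, note that $|N^*/n-\sigma|\le\mathcal K_n$, and use Lemma~\ref{lem:finite}. Finally, $\mathcal K_n$ is at most twice the Kolmogorov statistic. Hence $\PP(\sqrt n\,\mathcal K_n>\lambda)\le2e^{-\lambda^2/2}$ by Massart ('90). \qed

\subsection{Proof of Theorem~\ref{th:stevens}}\label{pf:stevens}
Build $N_{\sigma_0}$ from the windows $[S_i,S_i+\sigma_0]$. Under (A), the arc $E_x$ contains $(b(x)-\sigma_0,b(x)]$. For a finite set $D$ we therefore have, almost surely,
\[
N^*(x)\ge N_{\sigma_0}(b(x))\ge\min N_{\sigma_0}\qquad(x\in D).
\]
Theorem~\ref{th:comp} gives $\PP(\min_DN\le k)\le\PP(\min N_{\sigma_0}\le k)$, and Lemma~\ref{lem:finite} allows us to replace $D$ by $\T$. For $k=0$ the right-hand side equals the sum in \eqref{eq:stevens}, by Stevens ('39). \qed

\subsection{Proof of Theorem~\ref{th:indep} and Corollary~\ref{cor:shepp}}\label{pf:indep}
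We use a second moment bound and the first uncovered point, as in Shepp ('72) and Kahane ('90). The additional difficulty is that each window measures distances with its own function $b_i$. Put
\[
q_i=1-p_i,\quad V=\prod_iq_i,\quad R(t)=\prod_i\Big(1-\frac{t\wedge p_i}{q_i}\Big)_+,\quad I=\int_0^1R(t)\dd t .
\]
The function $R$ is nonincreasing on $[0,\infty)$.

\smallskip
\noindent\emph{Step 1: uniform windows.} Two points at distance $t\le1/2$ are both missed by $W_i^\circ$ with probability $(q_i-t)_++(t-p_i)_+=(q_i-t\wedge p_i)_+$. The measure of the uncovered set thus has mean $V$ and second moment $2V\int_0^{1/2}R$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:unif}
\PP\Big(\bigcup_iW_i^\circ\ne\T\Big)\ge\frac V{2I}.
\end{equation}

\smallskip
\noindent\emph{Step 2: from arcs to intervals.} Fix a finite set $D\subset[0,1)$. There $b_i(x)=\PP(L_i\le x)\in[0,1]$. Let $w=\sum_ip_i^2/q_i$ and $M=\lceil8w\rceil$. The function $\sum_i(p_i^2/q_i)b_i$ is nondecreasing with values in $[0,w]$. So $D$ splits into at most $M$ blocks of consecutive points such that, in each block $J$,
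\[
\sum_i\frac{p_i^2}{q_i}\delta_i\le\frac18,\qquad\text{where }\delta_i=b_i(\max J)-b_i(\min J).
\]

Fix a block $J$. Put $e_i=1$ if $\delta_i\le q_i/2$, and $e_i=1+p_i$ otherwise. The indices of the second kind satisfy $\sum p_i^2\le1/4$, and in particular $p_i\le1/2$. In both cases $e_i\ge\delta_i+p_i$. We can therefore take independent variables $Y_i$, with $Y_i$ uniform on a real interval of length $e_i$ containing $[b_i(\min J)-p_i,b_i(\max J)]$. Define
\[
W_i'=\{x\in J:\ b_i(x)-p_i<Y_i\le b_i(x)\}.
\]
Let $K\subset J$ have extreme points $x\le x'$, and put $d_i=b_i(x')-b_i(x)$. If $x'\in W_i$ and $L_i\notin(x,x']$, then $K\subset W_i$. Hence
\[
\PP(K\subset W_i)\ge(p_i-d_i)_+\ge(p_i-d_i)_+/e_i=\PP(K\subset W_i').
\]
Call $x\in J$ \emph{vacant} if it belongs to no $W_i'$, and let $m(x)$ be the probability that $x$ is the first vacant point of its block. By Lemma~\ref{lem:swap} and a union bound over the blocks,
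\begin{equation}\label{eq:rho}
\PP\Big(D\not\subset\bigcup_iW_i\Big)\le\rho:=\sum_{x\in D}m(x).
\end{equation}

\smallskip
\noindent\emph{Step 3: the first vacant point.} Every point of $J$ is vacant with probability
\[
\prod_i\Big(1-\frac{p_i}{e_i}\Big)=V\prod_{i:\,e_i>1}\frac1{1-p_i^2}\le\frac43V .
\]
For $x\le x'$ in $J$, the probability that $x'$ is vacant given that $x$ is vacant equals $\prod_i(1-z_i)$, where $z_i=(d_i\wedge p_i)/(e_i-p_i)$. For both kinds of indices, $z_i\le1/2$ and $z_i\le(d_i\wedge p_i)/q_i$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$, this conditional probability is at least
\[
k(x,x'):=\prod_ik_i(d_i),\qquad k_i(t)=\max\{e^{-2t/q_i},\,1-p_i/q_i\}.
\]
Each $k_i$ is nonincreasing and log-convex, and $\prod_ik_i(t)\ge R(2t)$.

Given that $x$ is vacant, the $Y_i$ remain independent. Conditioning further on the vacancy of $x'$ forbids some values of $Y_i$, all larger than $b_i(x)$. This conditioning can be realized by redrawing those $Y_i$ which take a forbidden value. Such a $Y_i$ covered no point to the left of $x$. So the further conditioning can only increase the probability that all points of $J$ to the left of $x$ are covered. It follows that the event ``$x$ is the first vacant point and $x'$ is vacant'' has probability at least $m(x)k(x,x')$. Summing over $x$ gives
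\begin{equation}\label{eq:potential}
\sum_{x\in J,\ x\le x'}m(x)k(x,x')\le\frac43V\qquad(x'\in J).
\end{equation}

\smallskip
\noindent\emph{Step 4: averaging.} Let $Q:(0,\rho)\to D$ be nondecreasing and take each value $x$ on an interval of length $m(x)$. Let $G_h$ be the set of $u\in(0,\rho-h)$ such that $Q(u)$ and $Q(u+h)$ lie in the same block. Apply \eqref{eq:potential} with $x'=Q(v)$ and integrate over $v$. This gives
\begin{equation}\label{eq:energy}
\int_0^\rho\int_{G_h}k\big(Q(u),Q(u+h)\big)\dd u\dd h\le\frac43V\rho .
\end{equation}
If $h\le\rho/(2M)$, then $G_h$ has measure at least $\rho-Mh\ge\rho/2$. Also, as $b_i\circ Q$ is nondecreasing with values in $[0,1]$,
\[
\int_0^{\rho-h}\big[b_i(Q(u+h))-b_i(Q(u))\big]\dd u\le h .
\]
So for every $i$ the mean of this increment over $G_h$ is at most $2h/\rho$. The function $(d_i)\mapsto\prod_ik_i(d_i)$ is convex and nonincreasing in each variable. By Jensen's inequality, the inner integral in \eqref{eq:energy} is at least $(\rho/2)R(4h/\rho)$. Integrating over $h\le\rho/(2M)$, we obtain
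\begin{equation}\label{eq:rhobound}
\rho\int_0^{2/M}R(t)\dd t\le\frac{32}3V .
\end{equation}

\smallskip
\noindent\emph{Step 5: the integral in \eqref{eq:rhobound} is at least $I/80$.} Since $R$ is nonincreasing, $\int_0^{\varepsilon t}R\ge\varepsilon\int_0^tR$ for $0\le\varepsilon\le1$. If $w\le20$, then $2/M\ge1/80$ and the claim follows.

Suppose $w>20$, and let $\nu(t)=\sum_{i:\,p_i>t}1/q_i$. Then $w=2\int_0^1t\nu(t)\dd t$. So there is $t_0\in(0,1)$ with $\nu_0:=\nu(t_0)\ge wt_0^{-3/2}/4$. Each function $(1-t/q_i)_+e^{t/q_i}$ is nonincreasing, hence $R(t)e^{\nu_0t}$ is nonincreasing on $[0,t_0]$. This has two consequences. First,
\[
I\ge R(t_0)\,\frac{e^{\nu_0t_0}-1}{\nu_0}\ge R(t_0)\,\frac{\nu_0^2t_0^3}6\ge R(t_0)\,\frac{w^2}{96}.
\]
Second, $R(t)\le e^{-8\nu_0/w}R(t-8/w)\le e^{-2}R(t-8/w)$ whenever $8/w\le t\le t_0$. Therefore
\[
\int_{8/w}^1R\le\Big(e^{-2}+\frac{96}{w^2}\Big)I\le\frac I2 .
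\]
As $2/M\ge2/(9w)=\frac1{36}\cdot\frac8w$, we get $\int_0^{2/M}R\ge I/72$, which proves the claim.

By \eqref{eq:rhobound} and \eqref{eq:unif}, $\rho\le\frac{5120}3\,\PP(\bigcup_iW_i^\circ\ne\T)$. The theorem now follows from \eqref{eq:rho} and Lemma~\ref{lem:finite}.

\smallskip
For the corollary, the theorem of Shepp ('72) states that the interiors of $W_1^\circ,W_2^\circ,\dots$ cover $\T$ almost surely if and only if (1) holds. By compactness, and because the endpoints are almost surely distinct, this is equivalent to $\PP(\bigcup_{i\le n}W_i^\circ\ne\T)\to0$. Thus (1) implies (2) by Theorem~\ref{th:indep}, and (2) implies (1) by taking $W_i=W_i^\circ$. \qed

\subsection{A refinement of Hoeffding's lemma}

\begin{lemma}\label{lem:hoeff}
Let $g(s)=\log(1-s+se^\theta)-\theta s$. There is a universal $c>0$ such that, for all $s\in[0,1]$ and $\theta\in[0,4]$,
\[
g(s)\le\frac{\theta^2}8-c\,\theta^2\big((s-\tfrac12)^2+\theta^2\big).
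\]
\end{lemma}

\begin{proof}
By continuity we may take $0<s<1$. Put $z=\log\frac s{1-s}$. Taylor's formula in $\theta$ gives
\[
\frac{\theta^2}8-g(s)=\frac14\int_0^\theta(\theta-t)\tanh^2\Big(\frac{z+t}2\Big)\dd t .
\]
If $|z|\ge5$, then $|z+t|\ge1$ and the right-hand side is at least a constant times $\theta^2$, which suffices. If $|z|<5$, it is at least a constant times
\[
\int_0^\theta(\theta-t)(z+t)^2\dd t=\theta^2\Big(\frac{z^2}2+\frac{z\theta}3+\frac{\theta^2}{12}\Big).
\]
This quadratic form in $(z,\theta)$ is positive definite, and $|z|\ge4|s-\frac12|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:path}}\label{pf:path}
We rearrange the sets locally into arcs and then change the measure. The separation of a local limit factor from the maximum of a likelihood ratio is inspired by the asymptotic method of Siegmund \& Yakir (2000) for scan statistics.

Below, $c$ and $C$ are positive constants depending at most on $\ell$. Put
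\[
\sigma_j=P(A_j),\quad Z_j=n(P_n-P)(A_j),\quad y=\lambda/\sqrt n,\quad\theta=4y .
\]
We may assume $y<1$, since otherwise the event is empty. By enlarging $C_\ell$, we may also assume that $\lambda$ exceeds a constant depending on $\ell$. Lemma~\ref{lem:hoeff} gives
\begin{equation}\label{eq:eta}
\eta(s):=n\theta y-ng(s)\ge2\lambda^2+c\lambda^2\big((s-\tfrac12)^2+y^2\big).
\end{equation}

Define the nondecreasing sequences
\[
a_j=\sum_{k<j}P(A_k\setminus A_{k+1}),\qquad b_j=\sigma_1+\sum_{k<j}P(A_{k+1}\setminus A_k).
\]
Then $\sigma_j=b_j-a_j$. If a set $K$ of indices has extreme elements $j\le j'$, then
\begin{equation}\label{eq:union}
P\Big(\bigcup_{k\in K}A_k\Big)\le b_{j'}-a_j .
\end{equation}
For $\delta>0$, any set of indices splits into at most $1+\ell/\delta$ consecutive blocks $J$, over each of which $a+b$ increases by some $\ell_J\le\delta$. We call them $\delta$-blocks. They satisfy $\sum_J\ell_J\le\ell$ and $P(\bigcup_JA_j\setminus\bigcap_JA_j)\le\delta$.

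\smallskip
\noindent\emph{Step 1: the case $y\ge1/20$.} Use $(1/n)$-blocks. On a block $J$ we have $Z_j\le n(P_n-P)(\bigcup_JA_k)+1$. By Chernoff's bound with parameter $\theta$ and \eqref{eq:eta},
\[
\PP(\max_jZ_j>ny)\le(1+\ell n)\,e^{4-cny^4}e^{-2\lambda^2}\le Ce^{-2\lambda^2}.
\]
From now on $y<1/20$.

\smallskip
\noindent\emph{Step 2: indices with $|\sigma_j-\frac12|\ge\frac14$.} Let $Z$ be the maximum of $Z_j$ over these indices, if there are any. The $\varepsilon^2$-blocks give at most $1+\ell/\varepsilon^2$ brackets of $L^2(P)$-size $\varepsilon$. The bracketing maximal inequality (van der Vaart \& Wellner ('96), Theorem 2.14.2) yields
\[
\EE Z\le C\sqrt n\int_0^1\sqrt{1+\log(1+\ell/\varepsilon^2)}\dd\varepsilon\le C\sqrt n .
\]
The inequality of Bousquet (2002), for centred functions bounded by $1$ with variances at most $v$, reads
\[
\PP(Z\ge\EE Z+t)\le\exp\Big(-\frac{t^2}{2nv+4\EE Z+2t/3}\Big).
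\]
Here $v=3/16$. With $t=(\lambda-C)\sqrt n$ we obtain, for large $\lambda$,
\[
\PP(Z>ny)\le\exp\Big(-\frac{(\lambda-C)^2}{3/8+4C/\lambda+1/30}\Big)\le e^{-2\lambda^2}.
\]

\smallskip
\noindent\emph{Step 3: local rearrangement.} Split the remaining indices into $\delta$-blocks with $\delta=1/\lambda\le1/8$. Fix a block $J$, and use the subscripts $-$ and $+$ for its first and last index. The four arcs
\[
\Gamma_a=(a_-,a_+],\quad\Gamma_{\rm in}=(a_+,b_-],\quad\Gamma_b=(b_-,b_+],\quad\Gamma_{\rm out}=(b_+,a_-+1]
\]
partition $\T$. Indeed, for every $j\in J$,
\begin{equation}\label{eq:core}
b_--a_+\ge\sigma_j-\delta\ge\tfrac18,\qquad a_-+1-b_+\ge1-\sigma_j-\delta\ge\tfrac18 .
\end{equation}
The arcs $E_j=(a_j,b_j]$, $j\in J$, contain $\Gamma_{\rm in}$ and avoid $\Gamma_{\rm out}$. Under Lebesgue measure they therefore give equality in \eqref{eq:union} for every $K\subset J$. Apply Lemma~\ref{lem:swap}(2) to the random sets $\{j\in J:\text{observation }i\text{ lies in }A_j\}$. It shows that
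\[
\PP(\max_JZ_j>ny)\le\pi_J:=\PP\big(\max_J(N_j-n\sigma_j)>ny\big),
\]
where $N_j$ is the number of points in $E_j$ among $n$ independent uniform points of $\T$.

\smallskip
\noindent\emph{Step 4: change of measure.} Realize these points as a Poisson process of intensity $n$, with law $\mathbf P$, conditioned on its total number of points $T$ being $n$. Let $s$ maximize $g$ over $[\min_J\sigma_j,\max_J\sigma_j]$. Then $g'(s)(\sigma_j-s)\le0$ for all $j\in J$. Put
\[
\beta=(1-s+se^\theta)^{-1},\qquad\alpha=\beta e^\theta .
\]
We have $\alpha s+\beta(1-s)=1$, $g'(s)=\alpha-\beta-\theta$ and $e^{-\theta}\le\beta\le1\le\alpha$.

Let $\mathbf Q_j$ be the Poisson law with intensity $n\alpha$ on $E_j$ and $n\beta$ elsewhere. Its density with respect to $\mathbf P$ is
\[
\Lambda_j=\alpha^{N_j}\beta^{T-N_j}e^{-n(\alpha-\beta)(\sigma_j-s)} .
\]
On $\{T=n\}$,
\begin{align*}
\log\Lambda_j&=\theta(N_j-n\sigma_j)-ng(s)-ng'(s)(\sigma_j-s)\\
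&\ge\theta(N_j-n\sigma_j)-ng(s).
\end{align*}
Write $M_j=\Lambda_j/\Lambda_-$ and $\overline M=\max_JM_j$. We obtain
\begin{equation}\label{eq:tilt}
\mathbf P(T=n)\,\pi_J\le\EE_{\mathbf Q_-}\Big[\Lambda_-^{-1}\,\one_{\{T=n,\ \Lambda_-^{-1}<\overline Me^{-\eta(s)}\}}\Big].
\end{equation}

Condition on the points in $\Gamma_a\cup\Gamma_b$, which determine $\overline M$. Under $\mathbf Q_-$, the counts in $\Gamma_{\rm in}$ and $\Gamma_{\rm out}$ remain independent Poisson variables, with means $\mu_1=n\alpha|\Gamma_{\rm in}|$ and $\mu_2=n\beta|\Gamma_{\rm out}|$. On $\{T=n\}$ the first count, say $k$, determines the second, and $\Lambda_-^{-1}$ is proportional to $e^{-\theta k}$. The values of $\Lambda_-^{-1}$ that contribute to \eqref{eq:tilt} thus have sum at most $\overline Me^{-\eta(s)}/(1-e^{-\theta})$.

By Stirling's formula, every atom of a Poisson law of mean $\mu>1$ has mass at most $(2\pi(\mu-1))^{-1/2}$, and $\mathbf P(T=n)\ge(2\pi n)^{-1/2}e^{-1/(12n)}$. Hence
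\[
\pi_J\le\frac{\sqrt{2\pi n}\;e^{1/(12n)}}{2\pi\sqrt{(\mu_1-1)(\mu_2-1)}}\cdot\frac{e^{-\eta(s)}}{1-e^{-\theta}}\;\EE_{\mathbf Q_-}\overline M .
\]
By \eqref{eq:core}, $\mu_1\ge n(s-\delta)$ and $\mu_2\ge ne^{-\theta}(1-s-\delta)$. Since $\theta\sqrt n=4\lambda$ and $n\ge400\lambda^2$, this gives
\begin{equation}\label{eq:block}
\pi_J\le\frac{1+C(y+1/\lambda)}{4\lambda\sqrt{2\pi s(1-s)}}\;e^{-\eta(s)}\;\EE_{\mathbf Q_-}\overline M .
\end{equation}

\smallskip
\noindent\emph{Step 5: the maximum of the likelihood ratio.} For successive indices $j<j'$ of $J$, the ratio $\Lambda_{j'}/\Lambda_j$ depends only on the points in $(a_j,a_{j'}]\cup(b_j,b_{j'}]$. These sets are disjoint for different pairs. On such a set $\mathbf Q_-$ has the same intensity as $\mathbf Q_j$, and $\mathbf Q_+$ has the same intensity as $\mathbf Q_{j'}$. So $(M_j)$ is a positive martingale starting from $1$ under $\mathbf Q_-$. Likewise $(M_j/M_+)$, read backwards, is a positive martingale starting from $1$ under $\mathbf Q_+$.

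Doob's inequality gives $u\,\mathbf Q_-(\overline M\ge u)\le\mathbf Q_+(\overline M\ge u)$ and $\mathbf Q_+(\overline M/M_+\ge u)\le1/u$. Integrating both against $\mathrm du/u$ over $u\ge1$, we find
\[
\EE_{\mathbf Q_-}\overline M\le1+\EE_{\mathbf Q_+}\log\overline M\le2+\EE_{\mathbf Q_+}\log M_+ .
\]
The last term is the Kullback--Leibler divergence between two Poisson laws. It equals
\[
n\beta\Big[|\Gamma_a|(e^\theta-1-\theta)+|\Gamma_b|(\theta e^\theta-e^\theta+1)\Big]\le\frac{n\theta^2e^\theta}2\,\ell_J=8\lambda^2e^\theta\ell_J .
\]

\smallskip
\noindent\emph{Step 6: summation.} As $|s-\frac12|\le\frac14$, we have $(s(1-s))^{-1/2}\le2e^{4(s-1/2)^2}$. For large $\lambda$, this exponential is absorbed by the term $c\lambda^2(s-\frac12)^2$ of \eqref{eq:eta}. Summing \eqref{eq:block} over the at most $1+\ell\lambda$ blocks gives
\begin{align*}
\sum_J\pi_J&\le\big(1+C(y+1/\lambda)\big)\,\frac{2(1+\ell\lambda)+8\ell\lambda^2}{2\lambda\sqrt{2\pi}}\;e^{-c\lambda^2y^2}e^{-2\lambda^2}\\
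&\le\Big(\sqrt{\tfrac8\pi}\,\ell\lambda+C\Big)e^{-2\lambda^2},
\end{align*}
because $\lambda y\,e^{-c\lambda^2y^2}$ is bounded. Adding the bound of Step 2 completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:dkw}}\label{pf:dkw}
For $x_1<\dots<x_m$ in $[0,1)$, let $A_j=\{x_j\in W\}$. On $A_j\triangle A_{j+1}$ we have $L\in(x_j,x_{j+1}]$ or $U\in[x_j,x_{j+1})$ modulo $1$. So Theorem~\ref{th:path} applies with $\ell=2$, both to these events and to their complements. With Lemma~\ref{lem:finite} this gives \eqref{eq:one}, and \eqref{eq:two} follows by a union bound.

It suffices to prove optimality in \eqref{eq:two}. Indeed, exchanging $L$ and $U$ in the example below preserves their law and reverses the sign of $\hat\sigma-\sigma$ away from the endpoints, so the two one-sided suprema have the same law there.

Take $L$ and $U$ independent and uniform on $\T$, so that $\sigma=1/2$. For $0\le t\le1$, exactly one of $x$ and $x+t$ lies in $W$ with probability $2t(1-t)$. The finite-dimensional laws of $\sqrt n(\hat\sigma-\sigma)$ therefore converge to those of a continuous stationary centred Gaussian process $G$ with
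\[
\operatorname{Cov}(G(x),G(x+t))=\tfrac14(1-2t)^2 .
\]
Consequently $\liminf_n\PP(\sqrt n\|\hat\sigma-\sigma\|_\infty>\lambda)\ge\PP(\sup|G|>\lambda)$.

We use the following theorem of Pickands ('69). Suppose that a continuous stationary standard Gaussian process has correlation $1-\gamma|t|+o(|t|)$ at $0$, and correlation less than $1$ on $(0,\tau]$. Then its supremum over $[0,\tau]$ exceeds $u$ with probability asymptotic to $\gamma\tau ue^{-u^2/2}/\sqrt{2\pi}$ as $u\to\infty$. Apply it to $2G$ with $\gamma=4$ and $u=2\lambda$, and let $\tau\uparrow1$. This gives
\[
\PP(\sup G>\lambda)\ge(\kappa-o(1))\lambda e^{-2\lambda^2}.
\]
The variables $G(x)-G(x')$ have variance at most $1/2$. By Gaussian concentration (Borell ('75)), for large $\lambda$,
\[
\PP(\sup G>\lambda,\ \inf G<-\lambda)\le\PP(\sup G-\inf G>2\lambda)\le e^{-(2\lambda-C)^2}.
\]
Thus $\PP(\sup|G|>\lambda)\ge(2\kappa-o(1))\lambda e^{-2\lambda^2}$, as required. \qed

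\subsection{Proof of Theorem~\ref{th:ajne}}\label{pf:ajne}
Let $B$ be a Brownian bridge, extended periodically, and put $Y_0(t)=B(t+\frac12)-B(t)$. By Donsker's theorem, Ajne's result reads $\PP(\sup Y_0>\lambda)=H(\lambda)$. Uniform half-circles give the lower bound for both signs.

For the upper bound, construct the uniform empirical processes $\mathbb G_n$, extended periodically, so that $\|\mathbb G_n-B\|_\infty\to0$ in probability. This construction does not involve the law of $W$. We have
\[
\sqrt n\,\big(N^*(x)/n-\sigma(x)\big)=\mathbb G_n(b(x))-\mathbb G_n(a(x)).
\]
Let $Y(x)=B(b(x))-B(a(x))$. We claim that, for every law of $W$ and every finite set $D$,
\begin{equation}\label{eq:gauss}
\PP(\max_DY>\lambda)\le H(\lambda)\qquad\text{whenever }H(\lambda)<1/2 .
\end{equation}
Grant this. By Theorem~\ref{th:comp}, Lemma~\ref{lem:finite} and the symmetry of $Y$, the probability in the theorem is at most $H(\lambda-\varepsilon)+\PP(2\|\mathbb G_n-B\|_\infty>\varepsilon)$ for all small $\varepsilon>0$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives the result.

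To prove \eqref{eq:gauss}, let $\xi$ be a standard normal variable independent of $B$, and put $Y'(x)=Y(x)+(\sigma(x)-\frac12)\xi$. Then
\[
\operatorname{Var}Y'(x)=\tfrac14,\qquad\EE\big(Y'(x)-Y'(x')\big)^2=|E_x\triangle E_{x'}| .
\]
Let $t=(a+b)/2$. For $x<x'<x+1$, moving the two endpoints of $E_x$ forward to those of $E_{x'}$, and then on to those of $E_{x+1}=E_x$, shows that
\[
|E_x\triangle E_{x'}|\le2\min\{t(x')-t(x),\ 1-t(x')+t(x)\}.
\]
The right-hand side equals $\EE(Y_0(t(x))-Y_0(t(x')))^2$, and $Y_0$ also has variance $1/4$. So $Y'$ has the same variances as $Y_0\circ t$ and larger covariances. By the inequality of Slepian ('62),
\begin{equation}\label{eq:slepian}
\PP(\max_DY'\le\lambda)\ge1-H(\lambda)>\tfrac12 .
\end{equation}

It remains to remove $\xi$. We may assume that $Y$ is not identically zero on $D$. Let $\Phi$ be the standard normal distribution function and
\[
h(u)=\Phi^{-1}\Big(\PP\big(Y(x)+(\sigma(x)-\tfrac12)u\le\lambda\text{ for all }x\in D\big)\Big).
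\]
The probability here is the standard Gaussian measure of a convex polyhedron $K_u$, and $K_{ru+(1-r)v}\supset rK_u+(1-r)K_v$ for $0<r<1$. The inequality of Ehrhard ('83) states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $h$ is concave, with values in $[-\infty,\infty)$. It is finite near $0$ because $\lambda>0$. So $h(u)\le h(0)+\gamma u$ for some real $\gamma$ and all $u$, and
\[
\PP(\max_DY'\le\lambda)=\EE\,\Phi(h(\xi))\le\EE\,\Phi(h(0)+\gamma\xi)=\Phi\Big(\frac{h(0)}{\sqrt{1+\gamma^2}}\Big).
\]
By \eqref{eq:slepian} this forces $h(0)>0$. The right-hand side is then at most $\Phi(h(0))=\PP(\max_DY\le\lambda)$. Together with \eqref{eq:slepian}, this proves \eqref{eq:gauss}. \qed

\section*{Bibliography}
{\small
\begin{list}{}{\leftmargin2em\itemindent-2em\itemsep1pt}
\item Ajne, B. (1968). A simple test for uniformity of a circular distribution. \emph{Biometrika}, 55.
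\item Anttila, R., \& Myllyoja, M. (2026). Dvoretzky covering problem for general measures. arXiv:2601.11470.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.}, 30.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris}, 334.
\item Conanec, N. (2025). Nonparametric estimation for censored circular data. arXiv:2508.06150.
\item Conanec, N., Lacour, C., \& Pham Ngoc, T. M. (2025). Nonparametric optimal density estimation for censored circular data. arXiv:2512.07380.
\item Delon, J., Salomon, J., \& Sobolevski, A. (2010). Fast transport optimization for Monge costs on the circle. \emph{SIAM J. Appl. Math.}, 70.
\item Dvoretzky, A., Kiefer, J., \& Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 27.
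\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53.
\item Fan, A., \& Karagulyan, D. (2021). On $\mu$-Dvoretzky random covering of the circle. \emph{Bernoulli}, 27.
\item Hirayama, M., \& Karagulyan, D. (2021). On genericity of non-uniform Dvoretzky coverings of the circle. arXiv:2110.07350.
\item Hodges, J. L. (1955). A bivariate sign test. \emph{Ann. Math. Statist.}, 26.
\item Huffer, F. W. (1986). Variability orderings related to coverage problems on the circle. \emph{J. Appl. Probab.}, 23.
\item Huffer, F. W., \& Shepp, L. A. (1987). On the probability of covering the circle by random arcs. \emph{J. Appl. Probab.}, 24.
\item Jammalamadaka, S. R., \& Mangalam, V. (2009). A general censoring scheme for circular data. \emph{Stat. Methodol.}, 6.
\item Kahane, J.-P. (1990). Recouvrements al\'eatoires et th\'eorie du potentiel. \emph{Colloq. Math.}, 60/61.
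\item Kuiper, N. H. (1960). Tests concerning random points on a circle. \emph{Indag. Math.}, 22.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.}, 145.
\item Shaked, M., \& Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\item Shepp, L. A. (1972). Covering the circle with random arcs. \emph{Israel J. Math.}, 11.
\item Siegel, A. F. (1978). Random space filling and moments of coverage in geometrical probability. \emph{J. Appl. Probab.}, 15.
\item Siegmund, D., \& Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. \emph{Bernoulli}, 6.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.}, 41.
\item Stevens, W. L. (1939). Solution to a geometrical problem in probability. \emph{Ann. Eugenics}, 9.
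\item Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22.
\item van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\end{document}
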